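\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\sc The Null Distribution of Kulldorff's Spatial Scan Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting null distribution of Kulldorff's scan statistic, the largest log-likelihood ratio over balls centered at $n$ data locations in $\R^d$, $d\ge2$. In the Bernoulli model, in the Poisson model, and for empirical distributions, the limit is one explicit Gumbel law, whatever the density of the locations. Its critical values are asymptotically conservative uniformly over all configurations of locations, and the moment-fitted Gumbel $p$-values used in practice are asymptotically exact. The proof combines a change of measure, a Poisson approximation, and sphere separators from computational geometry.
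\end{abstract}

\section{Introduction}

Naus \cite{naus} studied the largest number of uniform points that fall in an interval of given length. When the extent of a cluster is unknown, windows of different sizes have to be compared. Ying and Zhou \cite{yz} did this on the line by Studentizing the counts. With $U_{(i)}$ denoting uniform order statistics, they showed that
\begin{equation}\label{eq:yz}
\max_{i<j}\ \frac{j-i-n(U_{(j)}-U_{(i)})}{\sqrt{(j-i)(1-\frac{j-i}{n})}}
\end{equation}
has a Gumbel limit, determined by the intervals with $j-i\asymp(\log n)^3$. They motivate such normalized scans as approximations to the likelihood ratio test of Kulldorff \cite{kull,kn}.

That test, implemented in the SaTScan software, is the standard tool for detecting disease clusters, and it is mostly applied to maps. Its statistic is
\begin{equation}\label{eq:T}
T_n=\max_{1\le i\le n}\ \sup_r\ \big\{\text{log-likelihood ratio for an elevated rate in the ball }B(x_i,r)\big\},
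\end{equation}
where $x_1,\dots,x_n$ are the data locations and a ball may hold up to half of the population. It is calibrated by simulation. Abrams, Kleinman and Kulldorff \cite{akk} found empirically that a Gumbel law fitted to a few simulated values gives accurate $p$-values. To our knowledge, no limit theorem for \eqref{eq:T} has been available.

We prove that, in dimension $d\ge2$,
\[
\P\Big\{T_n\le\log n+\tfrac12\log\log n+\log\log\log n+\tau\Big\}\longrightarrow\exp\Big(-\frac{d-1}{2\sqrt\pi}\,e^{-\tau}\Big)
\]
whenever the locations are drawn from a density. No smoothness, boundedness or support condition is needed. Thus $T_n$ is asymptotically distribution-free, although there is no probability integral transform that preserves balls. We also prove that no configuration of locations, however irregular, makes the statistic asymptotically larger.

\begin{rem}
The formula can be read as follows. Around one center, windows with about $k$ points exceed a level $s\approx\log n$ at rate $\sqrt s\,e^{-s}/(2\sqrt\pi)$ per unit of $\log k$, provided $k\gg\log n$. Moving the center to a neighboring location changes a fraction $k^{-1/d}$ of the window. This decouples the two exceedances exactly when $k\ll(\log n)^d$. The scales between $\log n$ and $(\log n)^d$ therefore contribute equally, and they have logarithmic length $(d-1)\log\log n$.
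\end{rem}

\subsection{Related work: point processes}

A scan with a single center is a statistic of Berk--Jones type, whose limit is of the kind found by Darling and Erd\H os \cite{de}; see Jager and Wellner \cite{jw}. The factor $1/(2\sqrt\pi)$ comes from that theory. For moving windows in a homogeneous Poisson process, tail approximations were given by Loader \cite{loader} and Alm \cite{alm}, and by Chan \cite{chan} for translates of a set of fixed shape and size. Walther \cite{walther} studied optimal detection of rectangles in the Bernoulli model. Zhang and Lin \cite{zl} studied consistency and local efficiency of the spatial scan through the maximum of a limiting Gaussian field. A limit of that kind involves no centering and does not describe \eqref{eq:T}, which is governed by vanishingly small windows.

\subsection{Related work: signals}

For Gaussian noise on a lattice, the limit law of the multiscale scan is due to Siegmund and Venkatraman \cite{sv} in one dimension and to Kabluchko \cite{kab} for cubes and rectangles; see also Sharpnack and Arias-Castro \cite{sa}. Kabluchko and Wang \cite{kw} treat non-Gaussian random walks, and \cite{yz} builds on their work. For exponential families, Siegmund and Yakir \cite{sy} give tail approximations by a change of measure. K\"onig, Munk and Werner \cite{kmw} prove a Gaussian approximation for scale-penalized scans over windows with many more than $(\log n)^{12}$ lattice points. In our problem the design is irregular, and in the plane the relevant windows have at most about $(\log n)^2$ points.

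\subsection{Related work: nearest neighbor balls}

The windows in \eqref{eq:T} are nearest neighbor balls of all orders. Gy\"orfi, Henze and Walk \cite{ghw} and Otto \cite{otto} obtained Gumbel limits for the largest probability content of such a ball of one fixed order, under conditions on the density. The former also proved a bound valid for all densities and suggested that limit laws of this type should be universal. Our treatment of arbitrary designs uses Stone's cone argument \cite{stone} and the sphere separators of Miller, Teng, Thurston and Vavasis \cite{mttv}. We adapt to measures the short construction of these separators given by Har-Peled \cite{hp}.

\subsection{Content}

Section~\ref{sec:main} defines the models and states the theorems. Section~\ref{sec:proof} contains the proofs.

\section{Main results}\label{sec:main}

Fix $d\ge2$, $W\ge1$ and $p_0\in(0,1/2)$. We consider three null models. Each has a baseline probability measure $\mu$ on $\R^d$, $n$ centers, and $J$ cases.
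\begin{itemize}
\item[(E)] \emph{Empirical distribution.} The points $X_1,\dots,X_n$ are iid from $\mu$. They are both the centers and the cases, so $J=n$.
\item[(P)] \emph{Poisson model.} The centers are sites $x_1,\dots,x_n$ with relative populations $w_i\in[1,W]$, and $\mu=\sum w_i\delta_{x_i}/\sum w_i$. The $J\ge p_0n$ cases are iid from $\mu$.
\item[(B)] \emph{Bernoulli model.} The centers are sites $x_1,\dots,x_n$, and $\mu=n^{-1}\sum\delta_{x_i}$. The cases are $J$ sites chosen uniformly without replacement, where $p_0\le J/n\le1-p_0$.
\end{itemize}
Models (P) and (B) are those of \cite{kull}, conditioned as usual on the number of cases.

Put $m=n\mu$. A \emph{window} is a closed Euclidean ball $B$ about a center whose \emph{size} $v=m(B)$ lies in $(0,n/2]$. Its \emph{count} $j$ is the number of cases in $B$. In (E) the center itself is not counted, just as one endpoint is not counted in \eqref{eq:yz}. Let $K(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. The log-likelihood ratio of the window is $\Lambda(j,v)=0$ if $j/v\le J/n$, and otherwise
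\[
\Lambda(j,v)=\begin{cases}
J\,K\big(\frac jJ,\frac vn\big)&\text{in (E) and (P)},\\[3pt]
v\,K\big(\frac jv,\frac Jn\big)+(n-v)\,K\big(\frac{J-j}{n-v},\frac Jn\big)&\text{in (B)}.
\end{cases}
\]
Let $T_n(k,l)$ be the supremum of $\Lambda$ over windows with $k<v\le l$, and let $T_n=T_n(0,n)$. Define
\[
a_n=\log n+\tfrac12\log\log n+\log\log\log n,\qquad \kappa_d=\frac{d-1}{2\sqrt\pi}.
\]

We say that \emph{the design has density $f$} if, in (E), $\mu$ has the fixed Lebesgue density $f$, or if, in (P) and (B), the sites are iid from $f$. In the latter case the populations may depend on the sites in any way. Probabilities and moments are then conditional on the sites and populations, and their convergence is in probability.

\subsection{Likelihood ratio scan statistics}

\begin{thm}\label{thm:limit}
In each of the three models, suppose that the design has an arbitrary density $f$. Then for every $\tau\in\R$,
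\begin{equation}\label{eq:limit}
\P\{T_n\le a_n+\tau\}\longrightarrow\exp(-\kappa_de^{-\tau}).
\end{equation}
All moments of $T_n-a_n$ converge to those of the limit law.
\end{thm}

Convergence of moments justifies the procedure of \cite{akk}. Let $\bar T$ and $\hat\sigma$ be the mean and standard deviation of independent null replicates of $T_n$. Put $\hat b=\sqrt6\,\hat\sigma/\pi$ and $\hat a=\bar T-\gamma\hat b$, where $\gamma$ is Euler's constant.

\begin{cor}\label{cor:p}
In the setting of Theorem~\ref{thm:limit}, if the number of replicates tends to infinity with $n$, at any rate, then the Gumbel $p$-value $1-\exp\{-e^{-(T_n-\hat a)/\hat b}\}$ is asymptotically uniform on $[0,1]$.
\end{cor}

A real map need not resemble a sample from a density. The next theorem shows that designs with a density are asymptotically least favorable.

\begin{thm}\label{thm:uniform}
For every $\tau\in\R$,
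\[
\lim_{n\to\infty}\ \sup\ \P\{T_n>a_n+\tau\}=1-\exp(-\kappa_de^{-\tau}).
\]
In \textup{(E)} the supremum is over all Borel probability measures $\mu$. In \textup{(P)} and \textup{(B)} it is over all configurations of $n$ sites and all admissible populations and numbers of cases.
\end{thm}

We can also say where the maximum occurs. Let $\hat v_n$ be the size of a maximizing window, the ``most likely cluster''.

\begin{thm}\label{thm:size}
In the setting of Theorem~\ref{thm:limit}, for $a\in[1,d]$ and $\tau_1,\tau_2\in\R$,
\begin{multline}\label{eq:joint}
\P\big\{T_n(0,(\log n)^a)\le a_n+\tau_1,\ T_n((\log n)^a,n)\le a_n+\tau_2\big\}\\
\longrightarrow\exp\Big(-\frac{(a-1)e^{-\tau_1}+(d-a)e^{-\tau_2}}{2\sqrt\pi}\Big).
\end{multline}
Consequently $\log\hat v_n/\log\log n$ is asymptotically uniform on $[1,d]$.
\end{thm}

\begin{rem}
We do not prove a rate of convergence. We expect the error in \eqref{eq:limit} to be of order $1/\log\log n$, so Corollary~\ref{cor:p} is likely the more useful form at moderate sample sizes.
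\end{rem}

\subsection{Studentized scan statistics}

In model (E), let $U_{i,j}$ be the $\mu$-measure of the ball centered at $X_i$ that passes through its $j$th nearest neighbor. The multivariate version of \eqref{eq:yz} is
\[
M_n=\max_{1\le i\le n}\ \max_{1\le j\le n/2}\ \frac{j-nU_{i,j}}{\sqrt{j(1-j/n)}}.
\]
The scale $(\log n)^3$ found in \cite{yz} now competes with $(\log n)^d$, which makes dimension three critical.

\begin{thm}\label{thm:stud}
If $\mu$ has a density, then for every $\tau\in\R$,
\[
\P\Big\{M_n\le\sqrt{2(a_n+\tau)}\Big\}\longrightarrow\exp\Big(-\frac{(d-3)_+}{2\sqrt\pi}\,e^{-\tau}\Big).
\]
\end{thm}

For $d\ge4$ this is a distribution-free limit law. For $d=2,3$ it shows only that a smaller centering is needed.

\section{Proofs of Main Results}\label{sec:proof}

\subsection{Preliminaries}

Write
\[
t=\log n,\qquad q(s)=\frac{\sqrt s\,e^{-s}}{2\sqrt\pi}.
\]
Unless stated otherwise, positive constants $c,C$ depend only on $d,W,p_0$. A quantity is \emph{negligible} if it is $O(t^{-A})$ for every $A$. We fix a finite cover of $\R^d$ by closed cones with apex $0$ and nonempty interior, such that two vectors in the same cone make an angle of at most $\pi/3$.

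We use the Mecke formula for Poisson processes \cite[Chapter 4]{lp} and the following results.
\begin{itemize}
\item \emph{Harris' inequality} \cite{harris}, \cite[Chapter 20]{lp}. Decreasing events of a family of independent variables, or of a Poisson process, are positively correlated.
\item \emph{Poisson approximation} \cite[Theorem 1]{agg}. Suppose that each of the indicators $I_\alpha$ is independent of the family of those outside a neighborhood $\mathcal B_\alpha\ni\alpha$. Then $|\P(\sum I_\alpha=0)-\exp(-\sum\E I_\alpha)|\le b_1+b_2$, where $b_1=\sum_\alpha\sum_{\alpha'\in\mathcal B_\alpha}\E I_\alpha\E I_{\alpha'}$ and $b_2=\sum_\alpha\sum_{\alpha'\in\mathcal B_\alpha\setminus\{\alpha\}}\E I_\alpha I_{\alpha'}$.
\item \emph{Packing bound.} The open and closed balls of $\R^d$ have VC dimension $d+1$ \cite{dudley}. Hence, by \cite{haussler}, for any probability measure $Q$ and $\eta\in(0,1]$, a family of balls with $Q(B\triangle B')>\eta$ for all distinct members has at most $C\eta^{-(d+1)}$ members.
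\end{itemize}

\paragraph{The independent model.}
Most of the work is done with a random number of cases. In (E) and (P), let $N$ be a Poisson process with intensity $\lambda m$, and put $\sigma^2(\lambda)=\lambda$. In (B), let $N$ mark each site independently with probability $\lambda$, and put $\sigma^2(\lambda)=\lambda(1-\lambda)$. We assume $\lambda\ge p_0/2$, and in (B) also $\lambda\le1-p_0/2$. In (E) we assume $\lambda\le2$ and $\lambda\to1$, and the centers are the points of $N$, each omitted from its own windows. By the Mecke formula, the expected number of centers with a given property is then $\lambda\int\P(\text{the property holds at }x)\,m(dx)$. It therefore suffices to estimate probabilities for deterministic sets.

Let $\xi(A)=(N(A)-\lambda m(A))/\sigma(\lambda)$, so that $\E e^{\theta\xi(A)}=e^{m(A)\psi(\theta)}$ for a function $\psi$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(0)=1$. On $[-1,1]$ we have $c\le\psi''\le C$ and $|\psi'''|\le C$, uniformly in $\lambda$. Define
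\[
Y_\theta(A)=\theta\xi(A)-m(A)\psi(\theta),\qquad L(A)=\sup_{\theta\ge0}Y_\theta(A).
\]
If $N(A)=j$ and $m(A)=v$, then $L(A)$ vanishes for $j\le\lambda v$ and otherwise equals
\begin{equation}\label{eq:L}
L_\lambda(j,v)=\int_\lambda^{j/v}\frac{j-uv}{\sigma^2(u)}\,du .
\end{equation}
This is $vK(j/v,\lambda)$ in (B). In (E) and (P) it is $K_0(j,\lambda v)$, where $K_0(a,b)=a\log(a/b)-a+b$.

Let $C_0\ge2$ be a large constant. For $s\ge1$ and $v\ge C_0s$, let $\theta(v,s)\in(0,1]$ solve $v\{\theta\psi'(\theta)-\psi(\theta)\}=s$. Then $\theta(v,s)^2\asymp s/v$, and $\theta(v,s)^2\sim2s/v$ if $s/v\to0$. For $m(A)=v$, the event $L(A)>s$ is the event $\xi(A)>v\psi'(\theta(v,s))$. By Taylor's formula it follows that
\begin{equation}\label{eq:tangent}
\begin{aligned}
L(A)>s\ &\Longleftrightarrow\ Y_{\theta(v,s)}(A)>s\\
&\Longrightarrow\ Y_\theta(A)>s-Cv\{\theta-\theta(v,s)\}^2\quad\text{for all }\theta\in(0,1].
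\end{aligned}
\end{equation}

\paragraph{Rounding.}
In (P) and (B), a center has at most $Wl$ distinct windows of size at most $l$. In (E), group the windows under consideration at a given center according to the unit interval containing their size. Replace each window $B$ by the union $\hat B$ of its group, which is an open or closed ball with $m(\hat B\setminus B)\le1$. This lowers $Y_\theta$ by at most $C\theta$, and so does deleting one point. We choose $C_0$ so large that, for $m(B)\ge C_0s$,
\begin{equation}\label{eq:round}
L(B)>s,\text{ even with one extra point added to }N,\quad\text{implies}\quad L(\hat B)>s-1 .
\end{equation}
In (P) and (B) put $\hat B=B$. In every model, a center has at most $Cl$ rounded windows of size at most $l$, for $l\ge1$.

\medskip
The first two lemmas concern one set and two sets.

\begin{lem}\label{lem:one}
Let $v=m(A)\ge C_0s$ and $\theta=\theta(v,s)$.
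\begin{itemize}
\item[(a)] $\P\{L(A)>s\}\le Cs^{-1/2}e^{-s}$.
\item[(b)] If $s\to\infty$ and $v/s\to\infty$, then $\P\{Y_\theta(A)>s-y\}\le(1+o(1))e^{y-s}/\sqrt{4\pi s}$ uniformly in $y\in\R$, with asymptotic equality when $y=o(\sqrt s)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $d\P_\theta=e^{Y_\theta(A)}d\P$. Under $\P_\theta$, the variable $Y_\theta(A)$ has mean $s$ and variance $b^2=v\theta^2\psi''(\theta)\asymp s$. By the Berry--Esseen theorem for the Poisson or binomial variable $N(A)$,
\begin{align*}
\P\{Y_\theta(A)>s-y\}&=e^{y-s}\int_0^\infty e^{-z}\,\P_\theta\{0<Y_\theta(A)-s+y\le z\}\,dz\\
&=e^{y-s}\Big\{\int_0^\infty e^{-z}\,\frac{e^{-(z-y)^2/(2b^2)}}{\sqrt{2\pi}\,b}\,dz+O(v^{-1/2})\Big\},
\end{align*}
uniformly in $y$. Both claims follow, since $b^2\sim2s$ in (b).
\end{proof}

\begin{lem}\label{lem:two}
\begin{itemize}
\item[(a)] If $m(A),m(A')\ge C_0s$ and $m(A\setminus A')\ge\eta\,m(A)$, then
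\[
\P\{L(A)>s,\ L(A')>s\}\le e^{-s-c\eta s}.
\]
\item[(b)] If $s$ is large, $m(A)\ge k\ge s^{3/2}$ and $m(A\triangle A')\le k/(s\log^2k)$, then
\[
\P\{L(A)>s,\ L(A')\le s-1\}\le Ck^{-4}e^{-s}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $\theta=\theta(m(A),s)$. In (a), let also $\theta'=\theta(m(A'),s)$. The probability is at most $e^{-s}\E\exp\{\frac12Y_\theta(A)+\frac12Y_{\theta'}(A')\}$. The expectation factors over $A\cap A'$, $A'\setminus A$ and $A\setminus A'$. The first two factors are at most $1$ by convexity of $\psi$. The third is
\[
\exp\big[m(A\setminus A')\{\psi(\theta/2)-\psi(\theta)/2\}\big]\le e^{-c\eta s}.
\]

In (b), the event implies $Y_\theta(A)>s$ and $Y_\theta(A)-Y_\theta(A')>1$. With $b=4\log k$, its probability is at most $e^{-s-b}\E\exp\{(1+b)Y_\theta(A)-bY_\theta(A')\}$. The factor from $A\cap A'$ equals $1$. Since $(1+b)\theta\le1$, the other two factors have product at most $\exp\{Cb^2\theta^2m(A\triangle A')\}\le C$.
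\end{proof}

The windows at a fixed center are nested. Their values $\xi(B)$ therefore have the joint law of $S(m(B))$, where $S$ is a standardized compensated Poisson process or, in (B), a standardized Bernoulli walk in integer time. We write $L(v)$ and $Y_\theta(v)$ for the corresponding functions of $S(v)$. The next two lemmas thus involve no geometry.

\begin{lem}\label{lem:crude}
Fix a center, let $s\ge1$, and let $k\ge C_0s$. Each of the following events has probability at most $Cq(s)$:
\begin{itemize}
\item[(a)] some window with size in $[k,2k]$ has $L>s$;
\item[(b)] some window with size at most $C_0s$ has $L>s$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The values $\theta(v,s)$, $v\in[k,2k]$, lie within $k^{-1/2}$ of a set of at most $C\sqrt s$ points in $(0,1]$. By \eqref{eq:tangent}, the event forces $\sup_vY_\theta(v)>s-C$ for one of these points $\theta$. Since $e^{Y_\theta(v)}$ is a martingale with mean one, each such event has probability at most $Ce^{-s}$.

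(b) Consider the Poisson case, and first the windows with $\lambda v\le2C_0s$. Let $\Pi$ be a unit-rate Poisson process, and let $b_j<j$ solve $K_0(j,b_j)=s$. For $j_0=\lceil4C_0s\rceil$ we have $b_{j_0}\ge j_0/2\ge2C_0s$. Hence an exceedance forces $\Pi(b_j)\ge j$ for some $1\le j\le j_0$. For these $j$ we have $K_0(1,b_j/j)=s/j\ge c$, so $b_j/j\le1-c$ and the Poisson tail is dominated by a geometric series. Stirling's formula gives $\P\{\Pi(b_j)\ge j\}\le Cj^{-1/2}e^{-s}$, and the sum over $j$ is at most $Cq(s)$.

Windows with $v\le C_0s$ and $\lambda v>2C_0s$ occur only in (P), and there are at most $WC_0s$ of them. Each contributes at most $Cs^{-1/2}e^{-s}$, by Lemma~\ref{lem:one}(a) applied with rate $1$ and size $\lambda v$.

In (B), let $v_i$ be the least size at which a window with exactly $i$ unmarked sites has $L>s$. An exceedance forces, for some $i\le v_i\le C_0s$, at most $i$ unmarked sites among the first $v_i$. Since $K(i/v_i,1-\lambda)\ge1/C_0$, we have $i/v_i\le1-\lambda-c$. The binomial tail is again dominated by a geometric series, and by Stirling's formula it is at most $C(i+1)^{-1/2}e^{-s}$. Now sum over $i\le C_0s$.
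\end{proof}

The sharp constant comes from the next lemma. Its proof uses the change of measure of sequential analysis \cite{siegmund}.

\begin{lem}\label{lem:block}
Fix $\eps>0$. Let $s\to\infty$, $k\ge s^{1+\eps}$, $s\delta\to\infty$ and $s\delta^2\to0$. Let $V\subset[k,(1+\delta)k]$ be a closed set of times that contains both endpoints and has no gap longer than $W$. Then
\[
\P\Big\{\sup_{v\in V}L(v)>s\Big\}\sim\delta\,q(s).
\]
\end{lem}

\begin{proof}
Put $\theta=\theta(k,s)$. The derivative of $\theta\psi'(\theta)-\psi(\theta)$ is of order $\theta$, so $|\theta(v,s)-\theta|\le C\delta\theta$ on $V$. By \eqref{eq:tangent}, our event contains $\{\sup_VY_\theta>s\}$ and is contained in $\{\sup_VY_\theta>s-Cs\delta^2\}$.

The variable $M=\sup_{v\in V}\{Y_\theta(v)-Y_\theta(k)\}\ge0$ is independent of $Y_\theta(k)$, and $s\delta=o(\sqrt s)$. Lemma~\ref{lem:one}(b) therefore gives
\[
(1+o(1))\,\E e^{\min(M,s\delta)}\ \le\ \sqrt{4\pi s}\,e^s\,\P\Big\{\sup_VL>s\Big\}\ \le\ (1+o(1))\,\E e^M .
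\]
It remains to show that both expectations are asymptotic to $s\delta$.

Let $\P_\theta$ be the law of $S$ tilted by $\theta$. Under $\P_\theta$, the process $Y_\theta$ has drift $s/k$ and variance $O(s/k)$ per unit time. Doob's inequality yields $\E_\theta|M-s\delta|\le C\sqrt{s\delta}$. For $y>0$, let $R_y\ge0$ be the overshoot of $Y_\theta(v)-Y_\theta(k)$ at its first passage above $y$ along $V$. By Wald's likelihood ratio identity,
\[
e^y\,\P(M>y)=\E_\theta[e^{-R_y};\,M>y].
\]
Hence $\E e^M=1+\int_0^\infty e^y\P(M>y)\,dy\le1+\E_\theta M\sim s\delta$.

For the lower bound, every $R_y$ is at most the largest oscillation of $Y_\theta$ over a subinterval of $[k,(1+\delta)k]$ of length $W$. Oscillations of $S$ over such intervals have uniformly exponential tails under $\P_\theta$, by Doob's inequality. The largest oscillation of $Y_\theta$ is thus $O_P(\theta\log k)=o_P(1)$. For each fixed $\eta>0$ it follows that $e^y\P(M>y)\to1$ uniformly in $0<y\le(1-\eta)s\delta$. Integrating gives $\E e^{\min(M,s\delta)}\ge(1-o(1))s\delta$.
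\end{proof}

The following geometric lemma takes the place of all regularity assumptions in the upper bound. It says that, apart from a few centers, the windows of size about $k$ live in at most $n/k$ regions of comparable mass. The cut in its proof is that of \cite{hp}.

\begin{lem}\label{lem:sep}
Let $m$ be any Borel measure on $\R^d$ with total mass $n$. Let $0<k<n/3$ and $0<\eta<1$. There are a Borel set $D$ with $m(D)\le\eta n$ and at most $n/k$ open sets, each of mass at most $C\eta^{-d-1}k$, with the following property. Every open or closed ball with center outside $D$ and mass in $[k,2k]$ is contained in one of these sets.
\end{lem}

\begin{proof}
Let $O_x$ be the largest open ball about $x$ with mass at most $3k$, possibly empty. Its radius $r(x)$ is finite and $1$-Lipschitz. Every ball about $x$ with mass at most $2k$ lies in $O_x$. So only centers in the Borel set $F=\{x:m(O_x)\ge k\}$ matter.

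\emph{Bounded overlap.} Fix $z$ and one of our cones $\Gamma$. Suppose $x,y\in z+\Gamma$, $z\in O_x$ and $|y-z|\le|x-z|$. Then $|y-x|\le|x-z|$, so $y\in O_x$. Letting $|x-z|$ approach its supremum shows that $m\{x\in z+\Gamma:z\in O_x\}\le3k$. Summing over the cones,
\begin{equation}\label{eq:ply}
m\{x:z\in O_x\}\le Ck\qquad\text{for every }z.
\end{equation}

\emph{One cut.} Let $g$ be a number of balls of radius $1/2$ sufficient to cover a ball of radius $3$. Let $H\subset F$ be Borel with $m(H)>6gk$. Let $\varrho$ be the infimum of the radii of closed balls $B$ with $m(H\cap B)\ge m(H)/(2g)$. Atoms in $F$ have mass at most $3k$, so $\varrho>0$ by compactness. There is therefore a point $z$ with
\[
m(H\cap B(z,2\varrho))\ge m(H)/(2g),\qquad m(H\cap B(z,3\varrho))\le m(H)/2,
\]
where the second inequality follows by covering with balls of radius $\varrho/2$.

Take a sphere about $z$ with radius uniform on $[2\varrho,3\varrho]$. It meets $O_x$ with probability at most $2u(x)$, where $u(x)=\min\{r(x)/\varrho,1\}$ if $O_x$ meets $B(z,3\varrho)$, and $u(x)=0$ otherwise. The set $O_x\cap B(z,5\varrho)$ contains an open ball of radius $u(x)\varrho$. Integrating \eqref{eq:ply} over $B(z,5\varrho)$ with respect to Lebesgue measure gives $\int_Hu^d\,dm\le Ck$. By H\"older's inequality, for some such sphere,
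\[
m\{x\in H:O_x\text{ meets the sphere}\}\le C\,m(H)\,\{k/m(H)\}^{1/d}.
\]
Discard these centers. The rest of $H$ splits into two pieces, according to whether $O_x$ lies inside or outside the sphere. Each piece has mass at most $(1-\frac1{2g})m(H)$.

\emph{Recursion.} Let $b\ge6g$. Starting from $F$, cut every piece of mass greater than $bk$ until none remains. The masses of the successive pieces containing a given point decrease geometrically. The total discarded mass is thus at most
\[
C\int\sum_{H\ni x,\ H\text{ cut}}\{k/m(H)\}^{1/d}\,m(dx)\le Cb^{-1/d}n .
\]
Choose $b=C\eta^{-d}$ so that this is at most $\eta n/2$.

For the nonempty final pieces $H$, the open sets $U_H=\bigcup_{x\in H}O_x$ are disjoint and have mass at least $k$. So there are at most $n/k$ of them. At most $\eta n/(2bk)$ of them have mass greater than $2bk/\eta$. Discard the corresponding pieces too; they have total mass at most $\eta n/2$. Let $D$ be the set of all discarded centers.
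\end{proof}

Finally, we compare the original model with two independent models. Let $\bar\lambda=J/n$, $\omega=(\log t)/\sqrt n$ and $\lambda_\pm=\bar\lambda\pm\bar\lambda^{1/2}\omega$. Let $T^\pm(k,l)$ be the supremum of $L$ over windows with size in $(k,l]$ in the independent model with rate $\lambda_\pm$.

\begin{lem}\label{lem:compare}
There are a coupling and a sequence $\eta_n\to0$ such that, outside an event of negligible probability, the following hold for all $s\le7t$ and $0\le k<l\le n/t^2$:
\begin{gather*}
T^+(k,l)\le s\ \Longrightarrow\ T_n(k,l)\le s+\eta_n,\qquad
T_n(k,l)\le s\ \Longrightarrow\ T^-(k,l)\le s+\eta_n,\\
T^+(n/t^2,n)\le\sqrt t\ \Longrightarrow\ T_n(n/t^2,n)\le C\sqrt t .
\end{gather*}
The bounds are uniform over designs.
\end{lem}

\begin{proof}
Take an iid sequence from $\mu$ or, in (B), a uniformly random ordering of the sites. Let the three sets of cases be its first $J_-$, $J$ and $J_+$ terms. Here $J_\pm$ are independent of the sequence and are Poisson, or binomial in (B), with means $n\lambda_\pm=J\pm\sqrt J\log t$. By Bernstein's inequality, $J_-\le J\le J_+$ outside an event of probability $2e^{-c(\log t)^2}$. The counts, and in (E) the sets of centers, are then nested. As $L_\lambda(j,v)$ increases with $j$, it remains to compare the scores at a fixed $(j,v)$.

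Write $\xi_\lambda=(j-\lambda v)_+/\sigma(\lambda)$. Since $L_\lambda\ge\theta\xi_\lambda-Cv\theta^2$ for $\theta\in[0,1]$,
\begin{equation}\label{eq:xi}
\xi_\lambda\le C\big(\sqrt{vL_\lambda}+L_\lambda\big).
\end{equation}
For $j>\bar\lambda v$, the difference $\Lambda-L_{\bar\lambda}$ equals $K_0(J-j,\bar\lambda(n-v))$ in (E) and (P), and $(n-v)K(\frac{J-j}{n-v},\bar\lambda)$ in (B). Using $K_0(a,b)\le(a-b)^2/b$ and $K(a,b)\le(a-b)^2/\{b(1-b)\}$, we get
\[
0\le\Lambda-L_{\bar\lambda}\le2\xi_{\bar\lambda}^2/n .
\]
If $(\lambda,\lambda')$ is $(\lambda_-,\bar\lambda)$ or $(\bar\lambda,\lambda_+)$, then \eqref{eq:L} gives
\[
0\le L_\lambda-L_{\lambda'}\le C\omega(\xi_{\lambda'}+\omega v).
\]
By \eqref{eq:xi}, both differences are $o(1)$ when $v\le n/t^2$ and the smaller score is $O(t)$. Both are $O(\sqrt t)$ when $v\le n/2$ and the smaller score is $O(\sqrt t)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:limit}, \ref{thm:uniform} and \ref{thm:size}}

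\paragraph{Roadmap.}
Steps 1 and 2 take place in the independent model. Step 1 bounds the statistic from above for every design; its main point is that windows larger than $t^{d+\eps}$ do not contribute. Step 2 shows, for a design with a density, that most windows with sizes between $t^{1+\eps}$ and $t^{d-\eps}$ produce almost independent exceedances. Step 3 returns to the original model.

Fix $a\in[1,d]$ and a small $\eps>0$. Take levels $s_1,s_2\in[t/3,7t]$ with $|s_1-s_2|$ bounded. Constants may now depend on this bound, but not on $\eps$. The $o(\cdot)$ terms may depend on $\eps$ and are uniform in the levels. A window is an \emph{alarm} if it has size at most $t^a$ and $L>s_1$, or size greater than $t^a$ and $L>s_2$. Put
\[
\beta_n=n\log t\,\{(a-1)q(s_1)+(d-a)q(s_2)\}.
\]

\paragraph{Step 1: Upper bound.}
All estimates in this step are uniform over designs. We consider three ranges of sizes.

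\medskip\noindent
$\bullet$ \emph{Sizes up to $t^{d+\eps}$.} Fix a center. By Lemma~\ref{lem:crude}, the probability of an alarm with size in $(0,t^{1+\eps}]\cup[t^d,t^{d+\eps}]$ is at most $C(1+\eps\log t)q(s_1)$. Cover the remaining sizes, separately on each side of $t^a$, by consecutive intervals of relative length $(1+o(1))t^{-3/4}$ with integer endpoints. Apply Lemma~\ref{lem:block} to each interval, with $V$ the set of all its times. For large $n$ we obtain
\begin{equation}\label{eq:percenter}
\P\{\text{an alarm of size at most }t^{d+\eps}\text{ at the given center}\}\le(1+C\eps)\beta_n/n .
\end{equation}

In (P) and (B), these $n$ events are increasing. In (E), give the points of $N$ independent uniform labels in $\{1,\dots,n\}$, and consider for each label the event that a point with that label is the center of such an alarm. These $n$ events are increasing. By the Mecke formula, each has probability at most $\lambda(1+C\eps)\beta_n/n$, and $\lambda\to1$. In all three models, Harris' inequality gives, for bounded $\beta_n$,
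\begin{equation}\label{eq:harris}
\P\{\text{no alarm of size at most }t^{d+\eps}\}\ge e^{-(1+C\eps)\beta_n}-o(1).
\end{equation}

\medskip\noindent
$\bullet$ \emph{Sizes between $t^{d+\eps}$ and $n/t^2$.} We start with a general inequality. Let $s$ be large, $s^{3/2}\le k\le l$, and $D\subset\R^d$. Suppose that $\mathcal N$ is a family of balls of mass at least $k$, and that each rounded window $\hat B$ with center outside $D$ and size in $[k,l]$ satisfies $m(\hat B\triangle A')\le k/(s\log^2k)$ for some $A'\in\mathcal N$. Then
\begin{multline}\label{eq:net}
\P\{L(B)>s\text{ for a window $B$ with center outside $D$ and size in }[k,l]\}\\
\le C|\mathcal N|s^{-1/2}e^{-s}+Cnlk^{-4}e^{-s}.
\end{multline}
Indeed, by \eqref{eq:round}, either some $A'\in\mathcal N$ has $L(A')>s-2$, or some rounded window has $L(\hat B)>s-1$ while $L(A')\le s-2$ for all $A'\in\mathcal N$. Lemma~\ref{lem:one}(a) bounds the first event. Lemma~\ref{lem:two}(b), summed over centers and rounded windows, bounds the second. In (E) this uses the Mecke formula and the fact that deleting the center can only decrease $L(A')$.

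Now let $s=s_2$ and $k=2^it^{d+\eps}\le n/t^2$. Apply Lemma~\ref{lem:sep} with $\eta=(\log k)^{-2}$. In each of the resulting open sets $U$, choose a maximal family of balls contained in $U$, of mass at least $k$, whose pairwise symmetric differences have mass greater than $k/(s\log^2k)$. Let $\mathcal N$ be the union of these families. The packing bound for $Q=m(\cdot\cap U)/m(U)$ gives
\[
|\mathcal N|\le C\,\frac nk\,s^{d+1}(\log k)^C .
\]
Use \eqref{eq:net} with $l=2k$ for centers outside $D$, and Lemma~\ref{lem:crude}(a) for centers in $D$. The probability of an alarm with size in $[k,2k]$ is at most
\[
Cnq(s)\Big\{\frac{t^d(\log k)^C}{k}+\frac1{k^3}+\frac1{(\log k)^2}\Big\}.
\]
The sum over $i\ge0$ of the expression in braces tends to zero. Therefore
\begin{equation}\label{eq:large}
\P\{\text{an alarm with size in }[t^{d+\eps},n/t^2]\}=o(\beta_n).
\end{equation}

\medskip\noindent
$\bullet$ \emph{Sizes above $n/t^2$.} Apply \eqref{eq:net} with $s=\sqrt t$, $k=n/t^2$, $l=n/2$ and $D=\emptyset$. The packing bound for $Q=\mu$ provides a family with $|\mathcal N|\le t^C$. Hence
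\begin{equation}\label{eq:huge}
\P\{L(B)>\sqrt t\text{ for a window of size at least }n/t^2\}\quad\text{is negligible.}
\end{equation}

\paragraph{Step 2: Lower bound.}
Suppose that the design has density $f$. The $o(\cdot)$ terms may now also depend on $f$. Put
\[
\delta=t^{-1+\eps/(2d)},\qquad r_-=\Big(\frac{t^{1+\eps}}n\Big)^{1/d},\qquad r_+=\Big(\frac{t^{d-\eps}}n\Big)^{1/d},\qquad h=\frac{n^{-1/d}}{\log t}.
\]
Then $t\delta=t^{\eps/(2d)}$, $t\delta^2\to0$ and $\delta r_+=o(h)$.

\medskip\noindent
$\bullet$ \emph{Good centers.} By the Lebesgue differentiation theorem and Egorov's theorem, there is a bounded Borel set $G$ with $\int_Gf\ge1-\eps$, on which $f$ is bounded away from $0$ and $\infty$, such that
\begin{equation}\label{eq:leb}
\sup_{x\in G}\ r^{-d}\int_{B(x,r)}|f(z)-f(x)|\,dz\longrightarrow0\qquad(r\to0).
\end{equation}
Let $\rho_l=r_-(1+\delta)^l$ for $0\le l\le l_*$, where $l_*$ is the last index with $\rho_l\le r_+$. For large $n$ we have $\delta l_*\le\log t$. For $x\in G$ and $l<l_*$, define
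\[
A_l=B(x,\rho_{l+1})\setminus B(x,\rho_l),\qquad e_l=\frac1{f(x)|A_l|}\int_{A_l}|f(z)-f(x)|\,dz,
\]
where $|A_l|\asymp\delta\rho_l^d$ is the volume. By \eqref{eq:leb}, the sum of $\delta e_l$ over any dyadic range of radii is $o(1)$. Thus
\begin{equation}\label{eq:el}
\delta\sum_le_l=o(\log t)\qquad\text{uniformly in }x\in G.
\end{equation}

Let $2e_*$ be the smallest fraction of the unit sphere covered by one of our cones, and let $\bar v_l=nf(x)\rho_l^d$. Call $x\in G$ \emph{good} if, for suitable constants $c,C$ and all $l$:
\begin{itemize}
\item[(i)] $c\bar v_l\le m(B(x,\rho_l))\le C\bar v_l$, and $m(B(x,4dr_+))\le t^d$;
\item[(ii)] $m(A_l)\le C\delta\bar v_l(1+e_l)$;
\item[(iii)] if $e_l\le e_*$, then $m(A_l\cap(x+\Gamma))\ge c\delta\bar v_l$ for each of our cones $\Gamma$.
\end{itemize}
In (P) and (B) we require in addition that $x$ is a site, and that its distances to the other sites are distinct and at least $h$.

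In (E), every $x\in G$ is good for large $n$, by \eqref{eq:leb} and the definition of $e_l$. In (P) and (B), the measure $m$ is within a factor $W$ of the counting measure of the sites, so it suffices to check (i)--(iii) for that measure. Given $x_i=x\in G$, these are $O(t)$ conditions on binomial variables. Since $\delta\bar v_l\ge f(x)t^\eps$, each fails with probability at most $2\exp\{-cf(x)t^\eps\}$, by Chernoff's bound. The distance condition fails with probability $O(nh^d)=o(1)$. By Markov's inequality and the law of large numbers, with probability tending to one there are at least $(1-2\eps)n$ good sites, whatever the populations. We condition on such a design.

\medskip\noindent
$\bullet$ \emph{Blocks.} Fix a good center $x$ and put $R=\lceil1/\eps\rceil$. Divide the annuli into consecutive runs $A_l,\dots,A_{l+R-1}$. Keep a run if it is complete and $e_i\le e_*$ for each of its annuli $A_i$. The \emph{block} of a kept run is the family of windows $B(x,r)$ with $\rho_{l+1}\le r\le\rho_{l+R}$. We call $A_l$ its \emph{buffer}. If a block has sizes on both sides of $t^a$, we drop its run as well.

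By (i)--(iii), the sizes in a block form a set $V\subset[k,(1+\delta')k]$ as in Lemma~\ref{lem:block}, with $k\ge(7t)^{1+\eps/2}$ and $c\delta\le\delta'\le CR\delta$. The block therefore contains an alarm with probability $(1+o(1))\log(1+\delta')\,q(s_i)$, where $s_i$ is its level.

We add up these logarithmic lengths. As $l$ runs from $0$ to $l_*$, the quantity $\log m(B(x,\rho_l))$ increases from $(1+\eps+o(1))\log t$ to $(d-\eps+o(1))\log t$. By (i) and (ii), the annulus $A_l$ accounts for at most $C\delta(1+e_l)$ of this increase. There are at most $\eps l_*$ buffers, and at most $2R+R\sum_le_l/e_*$ annuli in dropped runs. By \eqref{eq:el}, together they account for at most $(C\eps+o(1))\log t$. For large $n$ we conclude that
\begin{equation}\label{eq:blocks}
\sum_{\text{blocks at }x}\P\{\text{the block contains an alarm}\}\ge(1-C\eps)\beta_n/n .
\end{equation}

\medskip\noindent
$\bullet$ \emph{Pairs of blocks.} Consider two distinct blocks at good centers $x$ and $y$, where either $x=y$ or $|x-y|\ge h$. Round the windows within each block. Let $B$ and $B'$ be rounded windows of the two blocks, with centers $x,y$ and radii $r\ge r'$. Let $A_l\subset B$ be the buffer of the block of $B$.

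If $x=y$, then $A_l$ is disjoint from $B'$. Otherwise let $\Gamma$ be a cone containing $x-y$. For $z=x+\rho u\in A_l$ with $u\in\Gamma$ a unit vector,
\[
|z-y|\ge\langle z-y,u\rangle\ge\rho_l+h/2>\rho_l+R\delta r_+\ge r\ge r'.
\]
So $A_l\cap(x+\Gamma)$ is disjoint from $B'$. In both cases, (i) and (iii) give $m(B\setminus B')\ge c\delta\,m(B)$.

Now apply \eqref{eq:round} and Lemma~\ref{lem:two}(a) at level $\min(s_1,s_2)-1$. There are at most $t^C$ pairs of rounded windows at $x$ and $y$, so
\begin{equation}\label{eq:pairs}
\sum_{\text{pairs of distinct blocks at }x,y}\P\{\text{both contain alarms}\}\le t^Ce^{-s_1}\exp\{-ct^{\eps/(2d)}\}\le\zeta_n\beta_n/n,
\end{equation}
where $\zeta_n$ is negligible. In (E), by \eqref{eq:round}, this remains true when each of the two centers is added to the windows of the other.

\medskip\noindent
$\bullet$ \emph{Poisson approximation.} Let $E_x$ be the event that some block at $x$ contains an alarm. By \eqref{eq:blocks}, \eqref{eq:pairs} with $x=y$, and Bonferroni's inequality, $\P(E_x)\ge(1-C\eps)\beta_n/n$. By Lemma~\ref{lem:crude}(a) and \eqref{eq:round}, $\P(E_x)\le C\beta_n/n$, even with an extra point in (E).

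Let $Z$ be the number of good centers $x$ at which $E_x$ occurs. Let $Z_2$ be the number of ordered pairs of distinct such centers at distance at most $4dr_+$. Then
\begin{equation}\label{eq:Z}
(1-C\eps)\beta_n\le\E Z\le C\beta_n,\qquad \E Z_2=o(\beta_n).
\end{equation}
For the second claim, pairs at distance at least $h$ contribute at most $Ct^d\zeta_n\beta_n$, by (i) and \eqref{eq:pairs}. Closer pairs occur only in (E). By the Mecke formula they contribute at most $C\beta_n\sup_{x\in G}m(B(x,h))=o(\beta_n)$.

Events at centers more than $2r_+$ apart are independent, so $\operatorname{Var}Z\le\E Z+\E Z_2$. For $\eps$ small, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\P\{\text{no alarm of size at most }t^d\}\le\P(Z=0)\le C/\beta_n .
\end{equation}

Suppose finally that $\beta_n$ is bounded. Partition $\R^d$ into cubes of side $r_+$. Let $I_\alpha$ indicate that cube $\alpha$ contains a center counted by $Z$, and let $\mathcal B_\alpha$ consist of the cubes within distance $2r_+$ of it. The independence hypothesis of the Poisson approximation holds, and $|\mathcal B_\alpha|\le C$. By (i), $\E I_\alpha\le Ct^d\beta_n/n$, so $b_1\to0$. Also $b_2\le\E Z_2$ and $\sum\E I_\alpha\ge\E Z-\E Z_2$. By \eqref{eq:Z},
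\begin{equation}\label{eq:lower}
\P\{\text{no alarm of size at most }t^d\}\le e^{-(1-C\eps)\beta_n}+o(1).
\end{equation}

\paragraph{Step 3: Conclusion.}
Since $ne^{-a_n}=1/(\sqrt t\log t)$, the levels $s_i=a_n+\tau_i\pm\eta_n$ give
\[
\beta_n\longrightarrow\beta:=\frac{(a-1)e^{-\tau_1}+(d-a)e^{-\tau_2}}{2\sqrt\pi}.
\]
Apply \eqref{eq:harris}, \eqref{eq:large} and \eqref{eq:huge} with rate $\lambda_+$, use Lemma~\ref{lem:compare}, and let $\eps\to0$. The probability in \eqref{eq:joint} is then at least $e^{-\beta}-o(1)$, uniformly over all designs. When the design has a density, \eqref{eq:lower} with rate $\lambda_-$ gives the matching upper bound. This proves \eqref{eq:joint}. Taking $\tau_1=\tau_2$ yields \eqref{eq:limit}, which together with the uniform bound yields Theorem~\ref{thm:uniform}.

For $1<a<d$, the two maxima in \eqref{eq:joint}, centered at $a_n$, converge to independent Gumbel variables. The first is the larger with probability $(a-1)/(d-1)$. Hence $\P\{\hat v_n\le t^a\}\to(a-1)/(d-1)$, which completes Theorem~\ref{thm:size}.

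It remains to prove convergence of moments. For $s_1=s_2=a_n+y\in[t/3,7t]$ we have $\beta_n\asymp e^{-y}$. Fix a small $\eps$. The union bound in \eqref{eq:percenter}, with \eqref{eq:large} and \eqref{eq:huge}, controls the upper tail, and \eqref{eq:cheb} controls the lower tail. By Lemma~\ref{lem:compare}, there is a negligible $\zeta_n'$ such that
\begin{align*}
\P\{T_n>a_n+y\}&\le Ce^{-y}+\zeta_n'&&(0\le y\le5t),\\
\P\{T_n\le a_n-y\}&\le Ce^{-y}+\zeta_n'&&(0\le y\le t/2).
\end{align*}
In (P) and (B), the second bound holds for the designs retained in Step 2. Since $T_n\ge0$, it suffices for the lower tail.

For the far upper tail we use $\P(T_n>s)\le4n^4e^{-s}$. In (E) and (P), fix a center and a count $j$ in (E), or a center and a window in (P). In (E), the windows whose size $v$ satisfies $\Lambda(j,v)>s$ have a union that holds at least $j$ other points with probability at most $e^{-s}$, by Chernoff's bound. In (P), Chernoff's bound gives $\P(\Lambda>s)\le e^{-s}$ directly. There are at most $n^2$ choices in either case. In (B), write the hypergeometric probability of the count $j$ as a product of two binomial probabilities with parameter $J/n$, divided by $\P\{\mathrm{Bin}(n,J/n)=J\}\ge1/(n+1)$. It is thus at most $(n+1)e^{-\Lambda(j,v)}$, and we sum over $j$ and the at most $n^2$ windows.

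Hence $\P\{T_n>a_n+y\}\le4e^{-y/5}$ for $y\ge5t$. Every moment of $|T_n-a_n|$ is therefore bounded, and Theorem~\ref{thm:limit} follows by uniform integrability.

In particular, $\E T_n-a_n\to\log\kappa_d+\gamma$, $\operatorname{Var}T_n\to\pi^2/6$, and the fourth moments of $T_n-a_n$ are bounded. By Chebyshev's inequality, $\hat b\to1$ and $\hat a-a_n\to\log\kappa_d$ in probability. Corollary~\ref{cor:p} now follows from \eqref{eq:limit}. \qed

\subsection{Proof of Theorem \ref{thm:stud}}

Consider a window in model (E) with size $v$ and count $j$, where $v<j\le n/2$. Put $z=(j-v)/\sqrt{j(1-j/n)}$. When $M_n$ is positive, it is the largest of these values $z$. We have
\[
\Lambda(j,v)=\int_v^j\frac{j-u}{u(1-u/n)}\,du,\qquad\frac{z^2}2=\int_v^j\frac{j-u}{j(1-j/n)}\,du .
\]
The ratio of the integrands lies in $[1,j/v]$, and it is at least $1+(j-u)/(2j)$ when $j\le n/4$. Therefore
\begin{equation}\label{eq:z}
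\frac{z^2}2\le\Lambda\le\frac jv\cdot\frac{z^2}2,\qquad\text{and}\qquad\Lambda\ge\frac{z^2}2+\frac{cz^3}{\sqrt j}\quad\text{if }j\le n/4 .
\end{equation}

Let $s=a_n+\tau$. Letting $\tau_1\to\infty$ in \eqref{eq:joint}, and using monotonicity for $a>d$, we get
\begin{equation}\label{eq:marg}
\P\{T_n(t^a,n)\le s\}\longrightarrow\exp\Big(-\frac{(d-a)_+}{2\sqrt\pi}e^{-\tau}\Big)\qquad(a\ge1).
\end{equation}
We may therefore work on the event that $T_n\le a_n+\log t$ and $T_n(t^d,n)\le s$, whose probability tends to one. On this event, \eqref{eq:xi} gives $j-v\le C(\sqrt{vt}+t)$ for every window. Fix $\eps\in(0,1)$.

If $v\le t^{3-\eps}$ and $z^2/2>s$, then $j\le Ct^{3-\eps}$, and \eqref{eq:z} gives $\Lambda\ge s+ct^{\eps/2}$. This is impossible on our event for large $n$. Since $z^2/2\le\Lambda$ for the other windows, $T_n(t^{3-\eps},n)\le s$ implies $M_n\le\sqrt{2s}$.

Conversely, if $t^{3+\eps}<v\le t^d$ and $j>v$, then $j\le n/2$ and $j/v=1+O(t^{-1-\eps/2})$. By \eqref{eq:z}, $M_n\le\sqrt{2s}$ implies $T_n(t^{3+\eps},n)\le s+o(1)$.

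Apply \eqref{eq:marg} with $a=3-\eps$ and $a=3+\eps$, and let $\eps\to0$. \qed

\begin{thebibliography}{99}\small

\bibitem{akk} A. M. Abrams, K. Kleinman and M. Kulldorff. Gumbel based $p$-value approximations for spatial scan statistics. \emph{Int. J. Health Geogr.} 9 (2010), 61.

\bibitem{alm} S. E. Alm. On the distributions of scan statistics of a two-dimensional Poisson process. \emph{Adv. Appl. Probab.} 29 (1997).

\bibitem{agg} R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17 (1989).

\bibitem{chan} H. P. Chan. Maxima of moving sums in a Poisson random field. \emph{Adv. Appl. Probab.} 41 (2009).

\bibitem{de} D. A. Darling and P. Erd\H os. A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23 (1956).

\bibitem{dudley} R. M. Dudley. Balls in $\R^k$ do not cut all subsets of $k+2$ points. \emph{Adv. Math.} 31 (1979).

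\bibitem{ghw} L. Gy\"orfi, N. Henze and H. Walk. The limit distribution of the maximum probability nearest neighbor ball. arXiv:1811.07133.

\bibitem{hp} S. Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103.

\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56 (1960).

\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69 (1995).

\bibitem{jw} L. Jager and J. A. Wellner. Goodness-of-fit tests via phi-divergences. \emph{Ann. Statist.} 35 (2007).

\bibitem{kab} Z. Kabluchko. Extremes of the standardized Gaussian noise. \emph{Stochastic Process. Appl.} 121 (2011).

\bibitem{kw} Z. Kabluchko and Y. Wang. Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Process. Appl.} 124 (2014).

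\bibitem{kmw} C. K\"onig, A. Munk and F. Werner. Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. \emph{Ann. Statist.} 48 (2020).

\bibitem{kull} M. Kulldorff. A spatial scan statistic. \emph{Comm. Statist. Theory Methods} 26 (1997).

\bibitem{kn} M. Kulldorff and N. Nagarwalla. Spatial disease clusters: detection and inference. \emph{Stat. Med.} 14 (1995).

\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{loader} C. R. Loader. Large-deviation approximations to the distribution of scan statistics. \emph{Adv. Appl. Probab.} 23 (1991).

\bibitem{mttv} G. L. Miller, S.-H. Teng, W. Thurston and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM} 44 (1997).

\bibitem{naus} J. I. Naus. The distribution of the size of the maximum cluster of points on a line. \emph{J. Amer. Statist. Assoc.} 60 (1965).

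\bibitem{otto} M. Otto. Poisson approximation of Poisson-driven point processes and extreme values in stochastic geometry. arXiv:2005.10116.

\bibitem{sa} J. Sharpnack and E. Arias-Castro. Exact asymptotics for the scan statistic and fast alternatives. \emph{Electron. J. Stat.} 10 (2016).

\bibitem{siegmund} D. Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.

\bibitem{sv} D. Siegmund and E. S. Venkatraman. Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Ann. Statist.} 23 (1995).

\bibitem{sy} D. Siegmund and B. Yakir. Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6 (2000).

\bibitem{stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5 (1977).

\bibitem{walther} G. Walther. Optimal and fast detection of spatial clusters with scan statistics. \emph{Ann. Statist.} 38 (2010).

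\bibitem{yz} A. Ying and W.-X. Zhou. On the asymptotic distribution of the scan statistic for empirical distributions. arXiv:1910.01809.

\bibitem{zl} T. Zhang and G. Lin. Asymptotic properties of spatial scan statistics under the alternative hypothesis. \emph{Bernoulli} 23 (2017).

\end{thebibliography}

\end{document}
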